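# Uniform Machine Scheduling with Predictions: Optimal Ratios for All Speeds, Predictions, and Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-clairvoyant makespan minimization on $m$ uniformly related machines with restarts and job size predictions. Zhao, Li, and Zomaya gave an $O(\min\{\log\eta,\log m\})$-competitive algorithm, where $\eta$ is the largest multiplicative prediction error. We attain the optimal ratio, up to an absolute constant, for every speed vector, every prediction vector, every $\eta$, and every number $k$ of predictions that may be arbitrarily wrong. We give one deterministic and one randomized algorithm, both of which see only the order of the predictions. Each matches the best algorithm of its kind that knows the predicted values, $\eta$, and $k$, and that may resume interrupted jobs. We also express the optimal ratios explicitly in terms of the speeds. On the classical hard machines, where deterministic algorithms need $\Theta(\min\{\log\eta,\log m\})$, our randomized algorithm achieves the square root of that bound. On other machines it achieves $O(1)$ where deterministic algorithms need $\Omega(\log m/\log\log m)$.

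## Introduction

A scheduler that does not know job sizes cannot tell which jobs deserve the fast machines. (Shmoys, Wein, and Williamson 1995) showed that this ignorance costs deterministic algorithms a factor $\Theta(\log m)$ in makespan on uniformly related machines. Predictions can reduce such costs, as (Purohit, Svitkina, and Kumar 2018) showed for total completion time.

Several works apply predictions to non-clairvoyant makespan minimization. (Zhao, Li, and Zomaya 2022) obtained the ratio $O(\min\{\log\eta,\log m\})$ on uniformly related machines without knowing the error $\eta$, and continued this study in (Zhao, Li, and Zomaya 2024). (Zhao and Zomaya 2026) gave a lower bound of order $\log\eta$. (Bampis et al. 2023) and (Chen and Tan 2025) studied identical machines. (Lindermayr and Megow 2022) introduced predicted orders for completion time objectives, and (Xiao, Chen, and Tan 2026) used them for makespan on identical machines.

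The known bound for related machines describes the worst speeds and the worst predictions, although a scheduler sees both before it starts. It also makes no use of randomization, and one wrong prediction can weaken it to $O(\log m)$. We remove all three limitations. Our contributions are as follows.

1. A deterministic algorithm that is optimal up to an absolute constant for all speeds, predictions, and errors at once. With $k$ arbitrary predictions and error $\eta$ on the others, its ratio is at most $\min\{104\log((k+1)\eta)+157,\ 52\log m+105\}$. (Theorem 1)
2. A randomized algorithm that is optimal in the same sense among randomized algorithms. (Theorem 2)
3. Formulas for both optimal ratios on every speed vector. Over the worst speeds and with $k=0$, the randomized formula evaluates to $\Theta(\min\{\log\eta,\log m/\log\log m\})$ for large $\eta$ and $m$. (Theorem 3)

## Preliminaries

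### Problem Definition

Machines $M_1,\dots,M_m$ have speeds $1=s_1\ge\dots\ge s_m>0$. Jobs $J_1,\dots,J_n$ are available at time 0. Job $J_j$ has size $p_j^*>0$, which is revealed when it completes, and it needs time $p_j^*/s_i$ on $M_i$. A job runs on at most one machine at a time. It may be killed and restarted anywhere, in which case its progress is lost. We minimize the makespan and write $C^*$ for the offline optimum. Logarithms have base 2.

### Predictions and Prediction Error

Each job has a prediction $p_j>0$, and we index the jobs so that $p_1\ge\dots\ge p_n$. The *rank* of a job within a set is its position in this order within that set. Following (Zhao, Li, and Zomaya 2022), the error of $J_j$ is $\eta_j=\max\{p_j/p_j^*,\,p_j^*/p_j\}$. For $\eta\ge1$ and an integer $k\ge0$, define

$$\mathcal U(p,\eta,k)=\{p^*:\ \eta_j>\eta\text{ for at most }k\text{ jobs}\}.$$

Their model is the case $k=0$. When $k\ge n$, the predictions carry no information.

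### Performance Evaluation

An algorithm is $c$-competitive on $\mathcal U$ if its expected makespan is at most $cC^*$ for every $p^*\in\mathcal U$. The sizes are fixed before any random choices are made.

Fix $s$, $p$, $\eta$, and $k$. Let $R_{\rm det}$ be the infimum of all $c\ge1$ for which some deterministic algorithm is $c$-competitive on $\mathcal U(p,\eta,k)$. Define $R_{\rm rand}$ in the same way for randomized algorithms. The algorithms in these definitions may be tailored to $s,p,\eta,k$, and **they may resume an interrupted job on any machine without losing progress**. Such an algorithm can imitate one that restarts, because it then finishes each job and learns its size no later. Our own algorithms use only restarts.

All constants hidden in $O$, $\Omega$, and $\Theta$ are absolute.

### Related Results

The explicit bound of (Zhao, Li, and Zomaya 2022) is $\min\{120\log\eta+216,\ 60\log m+216\}$. The deterministic worst-case lower bounds of order $\log m$ and $\log\eta$ are due to the works cited above.

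We borrow several ideas:

- Groups of geometrically growing total speed come from the machine smoothing of (Im et al. 2018).
- Doubling the makespan estimate and the size budgets, and the adversary that finishes small jobs first, follow (Shmoys, Wein, and Williamson 1995).
- Random initial delays come from packet routing and shop scheduling (Leighton, Maggs, and Rao 1994; Shmoys, Stein, and Wein 1994).
- Errors with outliers were used for graph problems by (Azar, Panigrahi, and Touitou 2022).
- Optimality for every speed vector was achieved for a different, clairvoyant problem by (Ebenlendr, Jawor, and Sgall 2009).

Our proofs do not rely on any theorem from these papers.

## Optimal Online Scheduling Algorithms with Predictions

### Algorithm Overview

We divide the machines into groups, and each group defines a size budget. A job starts at a budget determined by its rank and moves to larger budgets until it completes. The deterministic algorithm makes these moves in synchronous rounds. The randomized algorithm staggers the jobs in time, so that each job can use faster machines than it could if all jobs moved together.

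Optimality rests on one observation. If a job passes through many budgets, then many other jobs could have been equally large without violating the error bound. Those jobs form a hard instance *with the same speeds and predictions*.

### Levels, Chains, and Attempts

Let $S_i=s_1+\dots+s_i$, and let $L$ be the largest integer with $2^{L+1}-1\le S_m$. Then $0\le L\le\log m$. For each *level* $g\in\{0,\dots,L\}$, let $i_g$ be the least index with $S_{i_g}\ge2^{g+1}-1$. With $i_{-1}=0$, put

$$G_g=\{M_i:\ i_{g-1}<i\le i_g\},\qquad v_g=s_{i_g}.$$

Thus $1=v_0\ge\dots\ge v_L$. We also set $v_g=1$ for $g<0$, and $v_{L+1}=0$.

For an integer $i\ge0$, let $\sigma(i)$ be the largest level $g\ge1$ with $2^{g+1}/v_g\le i$, or 0 if there is none. The function $\sigma$ is non-decreasing, and for $1\le g\le L$,

$$g\le\sigma(i)\iff i\ge 2^{g+1}/v_g. \tag{1}$$

Let $\nu(g)$ be the largest level $h$ with $v_h\ge2v_g$. It is defined exactly when $2v_g\le1$. In that case $\nu(g)<g$ and $v_{\nu(g)+1}<2v_g$.

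A *chain* is a sequence of levels $\gamma=(g_0,\dots,g_t)$, $t\ge0$, with $v_{g_i}\ge2v_{g_{i-1}}$ for $1\le i\le t$. Its levels strictly decrease. For an integer $r\ge0$, its *weight* is

$$W_r(\gamma)=\sum_{i=0}^t\frac{v_{g_i}}{v_{g_i-r}}.$$

Each term is at most 1 and is non-increasing in $r$, and $W_0(\gamma)=t+1$.

Given a makespan estimate $d$, a *level-$g$ attempt* runs a job from scratch on one machine until it completes or receives $2v_gd$ units of work. If the job does not complete within this budget, the attempt *fails*.

A group *serves* a set of attempts in a time slot by list scheduling: whenever one of its machines is free, it starts a waiting attempt. An attempt that is still waiting or running when the slot ends is *cut off*, and is abandoned. Being cut off does not count as failing.

### Deterministic Scheduling

**Algorithm 1: Sweep$(J,d,f)$**

1. Set $\ell_j\leftarrow f$ for every $J_j\in J$.
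2. While $J$ contains unfinished jobs, perform the following *round*.
   - For each unfinished $J_j\in J$, set $\ell_j\leftarrow\min\{\ell_j,\sigma(i)\}$, where $i$ is its rank among the unfinished jobs of $J$.
   - In one slot of length $13d$, each group $G_g$ serves level-$g$ attempts of the unfinished jobs with $\ell_j=g$.
   - If an attempt is cut off, or $\nu(\ell_j)$ is undefined for some unfinished job, return **no**.
   - Set $\ell_j\leftarrow\nu(\ell_j)$ for each unfinished job.
3. Return **yes**.

**Algorithm 2: Deterministic scheduling**

1. Run $J_1$ to completion on $M_1$, and set $d\leftarrow p_1^*$.
2. While Sweep(unfinished jobs, $d$, $L$) returns **no**, set $d\leftarrow2d$.

**Theorem 1.** *For all $s,p,\eta,k$, Algorithm 2 is $O(R_{\rm det})$-competitive on $\mathcal U(p,\eta,k)$. Its ratio there is also at most*
$$\min\{104\log((k+1)\eta)+157,\ 52\log m+105\}.$$

### Randomized Scheduling

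The next procedure sends level-$g$ attempts to the faster group $G_{g-r}$. That group has only about a $2^{-r}$ fraction of the total speed of $G_g$, so we spread the jobs over a period of order $2^rd$.

**Algorithm 3: Pipeline$(d,r)$**

Let $J$ be the set of unfinished jobs, let $U=2^{r+6}d$, and measure time from the start of the call.

1. For each level $g\ge r$, divide time into slots of length $\delta_g=4dv_g/v_{g-r}$.
2. Give each $J_j\in J$ the *route* $g_0,g_1,\dots$, where $g_0=\sigma(\text{rank of }J_j\text{ in }J)$ and $g_{i+1}=\nu(g_i)$ for as long as this is defined.
3. Each job draws an independent uniform delay $\xi_j\in[0,U]$. For each $g_i\ge r$ on its route, it books the first level-$g_i$ slot that begins at or after $\xi_j+2\sum_{a<i}\delta_{g_a}$.
4. In each level-$g$ slot that ends by time $2U$, group $G_{g-r}$ serves the level-$g$ attempts of those booked jobs that have failed at all earlier levels of their routes.
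5. *Reject* a job if its attempt is cut off, if it fails at the last level of its route, or if the level it must attempt next (possibly $g_0$) is below $r$.
6. At time $2U$, return the set of rejected jobs.

The slot booked at level $g_i$ ends by time $\xi_j+2\sum_{a\le i}\delta_{g_a}$, so the slots of one job do not overlap. Each group serves at most one level. Hence the schedule is feasible. We call a job *late* if at time $2U$ it is neither finished nor rejected.

**Algorithm 4: Randomized scheduling**

1. Run $J_1$ to completion on $M_1$. Set $d\leftarrow p_1^*$ and $r\leftarrow0$.
2. While there are unfinished jobs, perform the following *phase*.
   - Set $Q\leftarrow$ Pipeline$(d,r)$.
   - Call Sweep$(Q,d,\min\{L,2r+7\})$.
   - If it returns **no**, set $d\leftarrow2d$ and $r\leftarrow0$. Otherwise set $r\leftarrow r+1$.

**Theorem 2.** *For all $s,p,\eta,k$, Algorithm 4 is $O(R_{\rm rand})$-competitive on $\mathcal U(p,\eta,k)$.*

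### The Optimal Ratios

Call a chain *admissible* if
$$v_{g_t}\le\eta^2v_{g_0}\qquad\text{or}\qquad 2^{g_0}/v_{g_0}\le k.$$
Let $D_r$ be the maximum of $W_r$ over admissible chains. It depends only on $s,\eta,k$, and the chain $(0)$ shows that $D_r\ge1$. Write $\psi(x)=\log(x+4)/\log\log(x+4)$.

**Theorem 3.** *For every speed vector and all $\eta,k$, taking suprema over $n$ and $p$,*
$$\sup R_{\rm det}=\Theta(D_0),\qquad \sup R_{\rm rand}=\Theta\Big(\min_{r\ge0}\,(2^r+D_r)\Big).$$
*Over the worst speed vectors with $m$ machines, these are respectively*
$$\Theta\big(1+\min\{\log((k+1)\eta),\ \log m\}\big)\quad\text{and}\quad\Theta\big(\min\{\log\eta+\psi(k),\ \psi(m)\}\big).$$
*Algorithms 2 and 4 attain these bounds.*

## Analysis

We first bound the load of each level and the weight of each job's attempts. We then turn that weight into a lower bound for all algorithms. Finally, we bound the makespans of our algorithms by the same weight.

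### Loads and Critical Chains

Fix $p^*\in\mathcal U(p,\eta,k)$. Let $\mathcal O$ be the set of *outliers*, the jobs with $\eta_j>\eta$, so that $|\mathcal O|\le k$. The other jobs are *regular*. The optimum $C^*$ refers to the whole instance. Since $s_1=1$, every job has $p_j^*\le C^*$.

**Lemma 4 (Properties of the groups).**

*(a) For $0\le g\le L$, the machines of $G_g$ have speed at least $v_g$ and total speed at least $\frac34 2^g$.*

*(b) For every integer $g\le L+1$, the machines strictly faster than $v_g$ have total speed less than $2^{g+1}$.*

*(c) For $0\le g\le L+1$, the jobs with $p_j^*>v_gC^*$ have total size less than $2^{g+1}C^*$.*

*Proof.* Group $G_0$ has total speed 1, and $G_1$, if it exists, has total speed at least 2. For $g\ge2$ we have $S_{i_{g-1}}<2^g$, because no speed exceeds 1. So $G_g$ has total speed more than $2^g-1\ge\frac342^g$. This proves (a).

Part (b) follows from the minimality of $i_g$ when $0\le g\le L$, and from the maximality of $L$ when $g=L+1$. For $g<0$ there are no such machines.

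An optimal schedule places the jobs of (c) on the machines of (b), which proves (c). □

We use the standard list scheduling argument (Graham 1966). While an attempt waits, all machines of its group are busy. Hence, if the other attempts in a slot of $G_h$ need total work $X$, it waits for time at most $X/(\frac342^h)$.

For a set $J$ of jobs, let $A_g(J)$ consist of those $J_j\in J$ such that either $p_j^*>v_{g+1}C^*$, or the rank $i$ of $J_j$ in $J$ has $\sigma(i)\le g$. These sets grow with $g$.

**Lemma 5 (Bound on the load of a level).** *The total size of $A_g(J)$ is less than $2^{g+3}C^*$. If $d\ge C^*$ and a job fails at level $g$, then $\nu(g)$ is defined, and the job belongs to $A_{\nu(g)}(J)$ for every $J$ that contains it.*

*Proof.* By Lemma 4(c), the jobs larger than $v_{g+1}C^*$ have total size less than $2^{g+2}C^*$. For $g=L$ there are no other jobs. For $g<L$, equation (1) shows that fewer than $2^{g+2}/v_{g+1}$ ranks have $\sigma(i)\le g$. The remaining members of $A_g(J)$ have size at most $v_{g+1}C^*$ each, so they also total less than $2^{g+2}C^*$.

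A failure at level $g$ gives $C^*\ge p_j^*>2v_gd\ge2v_gC^*$. Hence $2v_g<1$ and $p_j^*>v_{\nu(g)+1}C^*$. □

Call a chain $(g_0,\dots,g_t)$ *critical* if one of the following holds.

- **(A)** Some regular job $J_j$ has $g_0\le\sigma(j)$ and $p_j^*>2v_{g_t}C^*$.
- **(B)** $1\le g_0\le\sigma(|\mathcal O|)$.

Let $\Lambda_r$ be the maximum of $W_r$ over critical chains, or 0 if there are none. It is non-increasing in $r$. Define

$$\rho=\min_{r\ge0}(2^r+\Lambda_r),\qquad u(d)=\max\{0,\lceil\log(C^*/d)\rceil\}.$$

**Lemma 6 (Bound on the weight of a job's attempts).** *Let $\gamma=(g_0,\dots,g_t)$ be a chain, and suppose that $J_j$ has failed at levels $g_0,\dots,g_{t-1}$ under the estimate $d$.*

*(i) If $J_j$ is regular and $g_0\le\sigma(j)$, then $W_r(\gamma)\le\Lambda_r+u(d)+1$.*

*(ii) If $g_0\le\sigma(|\mathcal O|)$, then $W_r(\gamma)\le\Lambda_r+1$.*

*Proof.* For (i), write $u=u(d)$. The claim is immediate if $t\le u$. Otherwise
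$$p_j^*>2v_{g_{t-1}}d\ge2\cdot2^u\,v_{g_{t-1-u}}\,d\ge2v_{g_{t-1-u}}C^*.$$
So $(g_0,\dots,g_{t-1-u})$ is critical by (A), and the other $u+1$ levels contribute at most 1 each.

In (ii), the chain is either critical by (B) or equal to $(0)$. □

### Lower Bounds

For a chain $(g_0,\dots,g_t)$, let $n_i$ be the largest power of two that is at most $2^{g_i}/v_{g_i}$, and let $n_{t+1}=0$. Then

$$2^{g_i-1}<n_iv_{g_i}\le2^{g_i},\qquad n_{i+1}\le n_i/2. \tag{2}$$

**Lemma 7 (Lower bound from a chain).** *Let $\gamma=(g_0,\dots,g_t)$ be a chain, let $\tau>0$, and let $I$ be a set of $n_0$ jobs. Fix sizes for the jobs outside $I$ such that those jobs can be scheduled in time $\tau$. Suppose that every choice of sizes in $[v_{g_0}\tau,v_{g_t}\tau]$ for the jobs of $I$ gives a vector in $\mathcal U(p,\eta,k)$. Then, for every $r\ge0$,*
$$R_{\rm det}\ge\frac{W_0(\gamma)}{60},\qquad R_{\rm rand}\ge\frac{\min\{2^r,W_r(\gamma)\}}{192}.$$

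*Proof.* Put $x_i=v_{g_i}\tau$ and $x_{-1}=0$, so that $x_i-x_{i-1}\ge x_i/2$. Each job of $I$ will have one of the sizes $x_0,\dots,x_t$.

Suppose that at most $N_i$ jobs of $I$ have size $x_i$. Schedule the jobs outside $I$ first, and then list-schedule the jobs of size $x_i$ on $G_{g_i}$. By Lemma 4(a) and (2), the optimum of the constructed instance satisfies

$$\mathrm{OPT}\le2\tau+\tfrac43\tau\max_i\frac{N_i}{n_i}. \tag{3}$$

*Deterministic algorithms.* The adversary works in stages $i=0,\dots,t$. At the start of stage $i$, exactly $n_i$ jobs of $I$ have undecided size, and each has received at most $x_{i-1}$ units of work. Whenever an undecided job reaches $x_i$ units, the adversary declares it complete, handling ties one at a time. The stage ends when $n_{i+1}$ undecided jobs remain. If some stage never ends, the makespan is infinite and we are done.

Stage $i$ completes $N=n_i-n_{i+1}$ jobs, and $N>2^{g_i-2}/v_{g_i}$ by (2). During the stage, these jobs receive at least $Nx_i/2$ units of work. They occupy at most $N$ machines at a time. By Lemma 4(b), their total processing rate is therefore at most
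$$2^{g_i+1}+Nv_{g_i}<9Nv_{g_i}.$$
So every stage lasts at least $\tau/18$. Since (3) gives $\mathrm{OPT}\le10\tau/3$, the ratio is at least $(t+1)/60$.

*Randomized algorithms.* We use a distribution over instances, as in (Yao 1977). Draw the sizes $q_j\in\{x_0,\dots,x_t\}$ of the jobs in $I$ independently, with $\Pr[q_j\ge x_i]=n_i/n_0$.

Let $N_i$ count the jobs of $I$ with size at least $x_i$. It has mean $n_i$ and variance at most $n_i$. The $n_i$ are distinct powers of two, so
$$\mathbb E\max_i\frac{N_i}{n_i}\le1+\Big(\sum_i\operatorname{Var}\frac{N_i}{n_i}\Big)^{1/2}\le1+\sqrt2.$$
By (3), $\mathbb E[\mathrm{OPT}]<6\tau$. Let $T$ be the algorithm's makespan and let $W=W_r(\gamma)$. It suffices to prove $\mathbb E T\ge\tau\min\{2^r,W\}/32$. We may assume $\mathbb ET\le2^{r-4}\tau$, since otherwise this already holds.

*Segment $i$* of a job is the work that takes it from $x_{i-1}$ to $x_i$ units. Let $F_{j,i}$ be the amount of segment $i$ of $J_j\in I$ that is done on machines strictly faster than $v_{g_i-r}$. It is zero if $q_j<x_i$. By Lemma 4(b),
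$$\sum_{J_j\in I}F_{j,i}\le2^{g_i-r+1}T.$$

Fix the random choices of the algorithm and the sizes of all jobs other than $J_j$. Until $J_j$ has received $x_i$ units, the execution is the same for every $q_j\ge x_i$. Hence $F_{j,i}$ is also the same for all such $q_j$. Call $J_j\in I$ *large* if $q_j=x_t$. By the independence of the sizes, and then by (2) and our assumption on $\mathbb ET$,

$$\mathbb E\sum_{J_j\text{ large}}F_{j,i}=\frac{n_t}{n_i}\,\mathbb E\sum_{J_j\in I}F_{j,i}\le n_t\,2^{2-r}v_{g_i}\,\mathbb ET\le\frac{n_tx_i}{4}. \tag{4}$$

For a large job, define
$$T_j=\sum_{i=0}^t\frac{x_i-x_{i-1}-F_{j,i}}{v_{g_i-r}}.$$
The $i$-th numerator is work done at speed at most $v_{g_i-r}$, and the segments are processed one after another. Thus $T_j\le T$. Also $T_j\le\tau W$, so $T_j\le\sqrt{\tau WT}$.

The number of large jobs is $N_t$. It has mean $n_t\ge1$, and $\mathbb EN_t^2\le n_t^2+n_t\le2n_t^2$. Using (4), the bound $x_i-x_{i-1}\ge x_i/2$, and the Cauchy–Schwarz inequality,
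$$\frac{n_t\tau W}{4}\le\mathbb E\sum_{J_j\text{ large}}T_j\le\mathbb E\big[N_t\sqrt{\tau WT}\big]\le n_t\sqrt{2\tau W\,\mathbb ET}.$$
Therefore $\mathbb ET\ge\tau W/32$. □

We will combine the bounds for different $r$ as follows. For any sequence $X_0\ge X_1\ge\dots\ge0$,

$$\min_{r\ge0}(2^r+X_r)\le4\max\Big\{1,\ \sup_{r\ge0}\min\{2^r,X_r\}\Big\}. \tag{5}$$

To see this, take the least $r$ with $2^r\ge X_r$. The left side is at most $2^{r+1}$. If $r\ge1$, then $\min\{2^{r-1},X_{r-1}\}=2^{r-1}$.

**Lemma 8 (Critical chains are hard for every algorithm).** *We have $\Lambda_0\le60R_{\rm det}$, $\rho\le768R_{\rm rand}$, and $\Lambda_r\le D_r$ for every $r$.*

*Proof.* Let $\gamma$ be a critical chain. We show that it is admissible and that Lemma 7 applies to it with $\tau=2C^*$. The jobs outside $I$ keep their sizes $p_j^*$, so they can be scheduled in time $\tau$. The claims then follow from Lemma 7 and (5).

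In case (B), equation (1) gives $k\ge|\mathcal O|\ge2^{g_0+1}/v_{g_0}\ge n_0$. So the chain is admissible, and we may choose $I\subseteq\mathcal O$. Changing the sizes of outliers keeps the instance in $\mathcal U(p,\eta,k)$.

In case (A), let $J_j$ be the regular job in the definition. Since $2v_{g_t}C^*<p_j^*\le C^*$, we have $g_0\ge g_t\ge1$. Then (1) gives $j\ge2^{g_0+1}/v_{g_0}$. By Lemma 4(c), fewer than $2^{g_0}/v_{g_0}$ jobs are larger than $2v_{g_0}C^*=v_{g_0}\tau$. Consequently the set
$$I'=\{J_i:\ i\le j,\ p_i^*\le v_{g_0}\tau\}$$
has more than $2^{g_0}/v_{g_0}\ge n_0$ members. Every regular $J_i\in I'$ satisfies

$$p_i/\eta\le p_i^*\le v_{g_0}\tau\le v_{g_t}\tau<p_j^*\le\eta p_j\le\eta p_i. \tag{6}$$

Thus $J_i$ remains regular under any size in $[v_{g_0}\tau,v_{g_t}\tau]$. We may therefore take $I$ to be any $n_0$ members of $I'$.

If $I'$ contains a regular job, then (6) gives $v_{g_t}<\eta^2v_{g_0}$. Otherwise $k\ge|I'|>2^{g_0}/v_{g_0}$. In both cases the chain is admissible. □

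### The Deterministic Algorithm

**Lemma 9 (Correctness of Sweep).** *A call Sweep$(J,d,f)$ performs at most $f+1$ rounds. If $d\ge C^*$, it returns **yes** provided that $f=L$ or that $J$ has total size at most $2^{f+3}d$.*

*Proof.* The level of each job strictly decreases from round to round, which gives the first claim.

Let $d\ge C^*$. If $f=L$, the size condition holds by Lemma 4(c). Consider a round, and let $J'$ be the set of unfinished jobs of $J$ at its start. A job at level $g<f$ reached that level either through its current rank or through a failure in the previous round. In both cases it belongs to $A_g(J')$. Hence the jobs at each level $g\le f$ have total size at most $2^{g+3}d$, by Lemma 5 for $g<f$ and by the size condition for $g=f$.

Every attempt therefore waits for time at most $32d/3$ and runs for time at most $2d$. None is cut off. By Lemma 5, $\nu$ is defined after every failure, so the call never returns **no**. □

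An admissible chain either has $2^t\le\eta^2$ or has $t\le g_0\le\log k$. Every chain has $t\le L$. Hence

$$D_0\le1+\min\big\{\max\{2\log\eta,\log(k+1)\},\ \log m\big\}. \tag{7}$$

**Theorem 10 (Performance bound for Algorithm 2).** *The makespan of Algorithm 2 is at most $(52B+105)C^*$, where*
$$B=\min\{2\Lambda_0+1,\ \Lambda_0+\log(k+1),\ \log m\}.$$

*Proof.* We first show that a call to Sweep with estimate $d$ performs at most $B+u(d)+1$ rounds.

The levels attempted by a job $J_j$ during the call form a chain. This chain starts at a level at most $\sigma(j)$, and all attempts before the last one fail. By Lemma 6(i), regular jobs take part only in the first $\Lambda_0+u(d)+1$ rounds.

Any later rounds contain only outliers, so $k\ge1$ and all ranks are at most $|\mathcal O|$. By Lemma 6(ii), there are at most $\Lambda_0+1$ such rounds. Since levels strictly decrease, there are also at most $\sigma(|\mathcal O|)+1$ of them, and this is at most $\log(k+1)$ by (1). Finally, Lemma 9 bounds the total number of rounds by $L+1\le\log m+1$. This proves the claim.

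Let $d^*$ be the first of the values $p_1^*,2p_1^*,4p_1^*,\dots$ that is at least $C^*$. Then $d^*<2C^*$. By Lemma 9, the algorithm stops at or before this estimate. As $u(2^{-i}d^*)\le i$, the makespan is at most
$$p_1^*+\sum_{i\ge0}13\cdot2^{-i}d^*(B+i+1)\le C^*+26C^*(2B+4).\qquad\square$$

*Proof of Theorem 1.* Lemma 8 gives $B\le120R_{\rm det}+1$. Lemma 8 and (7) give $B\le1+2\log((k+1)\eta)$. Also $B\le\log m$. Substitute these three bounds into Theorem 10. □

### The Randomized Algorithm

**Lemma 11 (Bound on the rejected work).** *Let $d\ge C^*$. Conditional on any history before a call Pipeline$(d,r)$, the expected total size of the rejected jobs is at most $2^{r+7}d$.*

*Proof.* Let $J$ be the set of unfinished jobs at the start of the call. By Lemma 5, no job fails at the last level of its route, and every job that must attempt level $g$ belongs to $A_g(J)$. The sets $A_g(J)$ grow with $g$. So the jobs rejected for reaching a level below $r$ have total size at most $2^{r+2}d$.

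It remains to bound the jobs that are cut off. Fix a level $g\ge r$ and a job $J_j\in A_g(J)$ whose route contains $g$. Condition on $\xi_j$, which fixes its level-$g$ slot. Write $h=g-r$ and $b=2v_gd$.

Let $Y$ be the sum of $\min\{p_i^*,b\}/b$ over the other jobs $J_i\in A_g(J)$ that book the same slot. The other attempts served in this slot need total work at most $bY$.

A job's bookings depend only on its own delay, and it books this slot only if its delay lies in a fixed interval of length $\delta_g$. Thus $Y$ is a sum of independent variables with values in $[0,1]$. By Lemma 5,
$$\mathbb EY\le\frac{2^{g+3}d}{b}\cdot\frac{\delta_g}{U}=\frac{2^{h-3}\delta_g}{b}=:\lambda.$$
Since $\delta_g/b=2/v_h\ge2$, we have $\lambda\ge2^{h-2}$. The inequality $e^y\le1+(e-1)y$ on $[0,1]$ gives $\mathbb Ee^Y\le e^{(e-1)\lambda}$. Therefore
$$\Pr[Y\ge3\lambda]\le e^{(e-4)\lambda}\le\exp(-2^{h-2}).$$

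If $Y<3\lambda$, the attempt of $J_j$ waits for time less than $3\lambda b/(\frac342^h)=\delta_g/2$. It then runs for time at most $b/v_h=\delta_g/2$, so it is not cut off.

Summing over levels, the expected total size of the jobs that are cut off is at most
$$\sum_{h\ge0}2^{h+r+3}d\,\exp(-2^{h-2})\le2^{r+3}d\cdot2\int_0^\infty e^{-x/4}\,dx=2^{r+6}d.$$
Here we used $2^he^{-2^h/4}\le2\int_{2^{h-1}}^{2^h}e^{-x/4}\,dx$. Adding the two contributions proves the lemma. □

**Lemma 12 (Bound on the time spent at one estimate).** *Algorithm 4 always spends time at most $2^{11}(\rho+u(d))\,d$ at an estimate $d$. If $d\ge C^*$, then conditional on the history before this estimate, the algorithm doubles it with probability at most $1/4$.*

*Proof.* By Lemma 9, phase $r$ takes time at most
$$2^{r+7}d+13(2r+8)d<2^{r+8}d.$$

Let $r_1$ be the least integer with $2^{r_1}\ge\rho+u(d)$. Every minimizer $r_0$ in the definition of $\rho$ satisfies $r_0\le r_1$. Hence, for all $r\ge r_1$,

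$$\Lambda_r+u(d)+1\le\Lambda_{r_0}+2^{r_0}+u(d)\le2^r. \tag{8}$$

Suppose a job is late in phase $r$. Then it has failed at some levels $g_0,\dots,g_{t-1}$ of its route, and its slot at level $g_t$ ends after time $2U$. This slot ends by time $U+8dW_r(g_0,\dots,g_t)$. It follows that $W_r(g_0,\dots,g_t)>2^{r+3}$.

By Lemma 6(i) and (8), no regular job is late in phase $r_1$. If the Sweep of that phase returns **yes**, only outliers remain. In phase $r_1+1$ all ranks are then at most $|\mathcal O|$, so no job is late by Lemma 6(ii) and (8). Thus, by the end of phase $r_1+1$, the algorithm has either finished or doubled $d$. The time spent is less than $2^{r_1+10}d\le2^{11}(\rho+u(d))d$.

Now let $d\ge C^*$. By Lemma 9, the Sweep of phase $r$ can return **no** only if the rejected jobs have total size more than $2^{2r+10}d$. By Lemma 11 and Markov's inequality, this has conditional probability at most $2^{-r-3}$. These probabilities sum to $1/4$ over $r\ge0$. □

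**Theorem 13 (Performance bound for Algorithm 4).** *The expected makespan of Algorithm 4 is $O(\rho)\,C^*$.*

*Proof.* Define $d^*\in[C^*,2C^*)$ as in Theorem 10. For $i\ge0$, we have $u(2^{-i}d^*)\le i$ and $u(2^id^*)=0$. By Lemma 12, the estimate $2^id^*$ is reached with probability at most $4^{-i}$. The expected makespan is therefore at most
$$C^*+2^{11}d^*\Big(\sum_{i\ge1}2^{-i}(\rho+i)+\sum_{i\ge0}4^{-i}2^i\rho\Big)=C^*+2^{11}d^*(3\rho+2).$$
Since $\rho\ge1$, this is $O(\rho)C^*$. □

*Proof of Theorem 2.* Combine Theorem 13 with the bound $\rho\le768R_{\rm rand}$ of Lemma 8. □

### Evaluating the Optimal Ratios

*Proof of Theorem 3.*

*Fixed speeds.* The upper bounds follow from Theorems 10 and 13, because $\Lambda_r\le D_r$.

For the lower bounds, take an admissible chain and $n_0$ jobs, each with prediction $\sqrt{v_{g_0}v_{g_t}}$. If $v_{g_t}\le\eta^2v_{g_0}$, every size in $[v_{g_0},v_{g_t}]$ has error at most $\eta$. Otherwise $n_0\le k$, and all sizes are allowed. In both cases Lemma 7 applies with $\tau=1$ and with $I$ the set of all jobs. Hence $\sup R_{\rm det}\ge D_0/60$, and $\sup R_{\rm rand}\ge\min\{2^r,D_r\}/192$ for every $r$. Now apply (5).

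*Worst speeds, upper bounds.* The deterministic bound is (7).

For the randomized bound, split the levels into blocks of $r+1$ consecutive integers. If $g$ lies in the block $\{a,\dots,a+r\}$, then $v_{g-r}\ge v_a$. The values $v_{g_i}$ of a chain within this block sum to at most $2v_a$. Each block thus contributes at most 2 to the weight, and
$$W_r(\gamma)\le2\Big\lceil\frac{g_0+1}{r+1}\Big\rceil.$$
Given $x\ge0$, choose $r=\lceil\frac12\log\log(x+4)\rceil$. Then $2^r=O(\psi(x))$, and every chain with $2^{g_0}\le x$ has $W_r=O(\psi(x))$.

The choice $x=m$ covers all chains and gives $O(\psi(m))$. The choice $x=k$ covers all admissible chains except those with $v_{g_t}\le\eta^2v_{g_0}$, which have weight at most $1+2\log\eta$. This gives $O(\log\eta+\psi(k))$.

*Worst speeds, lower bounds.* Take integers $K\ge1$ and $r\ge0$ with $4^{K(r+1)}\le m$, and let $L=K(r+1)-1$. For each $0\le g\le L$, use $2^g/v_g$ machines of speed
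$$v_g=2^{-\lfloor g/(r+1)\rfloor}.$$
This uses fewer than $4^{L+1}\le m$ machines. Complete the set with slower machines of total speed less than 1. The resulting groups have exactly the stated values of $L$ and $v_g$.

The chain $g_i=L-i(r+1)$, $0\le i<K$, has $W_r=K$. It is admissible if $2^{K-1}\le\eta^2$ or $4^{K(r+1)}\le k$.

With $r=0$, the largest such $K$ gives $D_0=\Omega(\min\{\log((k+1)\eta),\log m\})$.

With $r=\lceil\log K\rceil$, every $r'\ge0$ satisfies $2^{r'}\ge K$ or $D_{r'}\ge D_r\ge K$. Hence $\min_{r'}(2^{r'}+D_{r'})\ge K$. For $x\ge4$, the condition $4^{K(r+1)}\le x$ allows $K=\Omega(\psi(x))$. We can therefore take $K$ of order
$$\max\big\{\min\{\log\eta,\psi(m)\},\ \psi(\min\{k,m\})\big\}=\Omega\big(\min\{\log\eta+\psi(k),\psi(m)\}\big).$$
When the claimed lower bounds are constant, they follow from $R_{\rm det},R_{\rm rand}\ge1$. □

**Remark 14.** *Algorithm 2 is $157$-consistent and $(52\log m+105)$-robust. With $k=0$, its explicit bound is smaller than that of (Zhao, Li, and Zomaya 2022) for all $\eta$ and $m$. If $k=O(1)$ predictions are arbitrary and the others have constant error, both of our algorithms are $O(1)$-competitive, whereas the earlier bound gives only $O(\log m)$.*

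## Examples

We ran no experiments. Instead, we evaluate Theorem 3 on a family of machines, with $k=0$.

For an integer $\theta\ge2$, take $(2\theta)^g$ machines of speed $\theta^{-g}$ for each $0\le g\le L$. Then $v_g=\theta^{-g}$, and the longest admissible chain has
$$K=1+\min\{L,\lfloor\log_\theta\eta^2\rfloor\}$$
levels. Level $g$ contributes $\theta^{-\min\{g,r\}}$ to the weight, so $K\theta^{-r}\le D_r\le K\theta^{-r}+2$. Balancing $2^r$ against $K\theta^{-r}$ shows that the optimal deterministic ratio is $\Theta(K)$ and the optimal randomized ratio is $\Theta(K^{1/\log(2\theta)})$.

The choice $\theta=2$ gives machines of the kind used in the lower bound of (Shmoys, Wein, and Williamson 1995). The table lists the optimal ratios for $\eta\ge2$ and large $m$. All of them are attained by Algorithms 2 and 4.

| Machines | Deterministic | Randomized |
|---|---|---|
| Worst speeds | $\Theta(\min\{\log\eta,\log m\})$ | $\Theta(\min\{\log\eta,\log m/\log\log m\})$ |
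| $\theta=2$ | $\Theta(\min\{\log\eta,\log m\})$ | $\Theta(\sqrt{\min\{\log\eta,\log m\}})$ |
| $\theta=L+1$, $\eta^2\ge\theta^L$ | $\Theta(\log m/\log\log m)$ | $\Theta(1)$ |

## Conclusion

We gave a deterministic and a randomized algorithm whose competitive ratios are optimal up to an absolute constant for all speeds, predictions, errors, and numbers of outliers. Once the predicted order is known, the predicted values, the error parameters, and the ability to resume jobs are together worth only a constant factor. Randomization can be worth an unbounded factor, and Theorem 3 determines that factor from the speeds.

Our constants are large, especially for the randomized algorithm, and we have not tried to optimize them. Finding the exact constants remains open, as does a comparable characterization for unrelated machines.
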